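\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\artanh}{\operatorname{artanh}}
\begin{document}

\title{The Price of False Hope:\\ How Well Can a Causal Narrative Fit the Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Eliaz--Spiegler model of competing narratives, a causal model fitted to accurate data can predict that a binary action affects a binary consequence, although the two are independent. We ask how much fit, measured by Kullback--Leibler divergence, a narrative must give up to predict a given false effect. We obtain the exact infimum over all perfect DAGs and all selections of auxiliary variables. For a nonzero effect, only narratives of unbounded size approach it. Imperfect DAGs can approach the trivial data-processing bound instead. We use the formula to characterize equilibrium among perfect narratives when the public tolerates a bounded misfit and policies are interior.
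\end{abstract}

\section{Introduction}

A political story that credits a useless policy with good results must be wrong about something. Still, some false stories agree with the record more closely than others. If the public cares about evidence as well as hope, a narrator will look for a story that delivers his promise and contradicts the data as little as possible. How little can that be?

We study this question in the model of Eliaz and Spiegler (2018), henceforth ES. A narrative is a selection of binary variables, arranged in a directed acyclic graph (DAG) that connects an action to a consequence. The public forms its belief by fitting the DAG to long-run data. The action and the consequence are objectively independent, so any effect that the narrative predicts is false. ES concentrate on \textit{perfect} DAGs, which never misrepresent the results of the status-quo policy. Their public adopts the most hopeful narrative, however badly it fits.

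We measure a narrative's \textit{misfit} by the Kullback--Leibler divergence between the true and the fitted distributions of all its variables. Our main result is an explicit formula for the infimal misfit of a perfect narrative that predicts a given effect. It holds for all interior frequencies of the action and the consequence, with no bound on the number of variables.

For illustration, let both frequencies be $\frac12$, and let the narrative claim that the action raises the probability of success by $e>0$. Its error about this one correlation accounts for a misfit of $-\frac12\ln(1-e^2)$. The infimal misfit of a perfect narrative is within $0.085$ of
\[
\frac{e}{4(1-e)}.
\]
At $e=0.99$, this is more than twelve times the first quantity. A perfect narrative that makes a bold promise must therefore be wrong about much more than the promise itself.

We derive three further results. First, fit favors long stories: for a nonzero effect, perfect narratives of any bounded size stay away from the infimum. ES ask whether the competition for hope favors narratives with many variables. We identify a different force with this effect, which operates even when the promise is held fixed.

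Second, suppose that the public dismisses narratives whose misfit exceeds some positive tolerance. With perfect narratives and interior policies, equilibrium is unique and polarized. The average policy is more moderate than the public's ideal when success is rare, and more extreme when success is common, unless the ideal is exactly at the center.

Third, the extra misfit is due to perfection. Narratives with imperfect DAGs can come arbitrarily close to being wrong about nothing but their conclusion.\medskip

\noindent\textit{Related literature}

\noindent The belief-formation rule is due to Spiegler (2016). Ambuehl et al. (2026) survey the literature that followed. The closest work is Eliaz et al. (2021), who bound the false correlation of a recursive model in terms of its number of variables. They treat linear regressions and chains of uniform binary variables. Their regression bound tends to one as the model grows, and they point to further misspecification tests as a possible discipline. We leave size free and constrain overall fit.

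Fit is the criterion for accepting a model in Schwartzstein and Sunderam (2021), and Kullback--Leibler divergence plays this role in Esponda and Pouzo (2016). Burkovskaya and Starkov (2026) study persuasion with DAGs that must be exactly consistent with the data. Caplin and Leahy (2019) assume a relative-entropy cost of wishful beliefs. Here the cost of a belief is derived from the narratives that can sustain it.

Our lower bound follows the special-function method for sharp martingale inequalities (Burkholder (1984)). Ma and Ishwar (2013) and Braverman et al. (2013) use related convexity arguments to find the information cost of protocols with unboundedly many rounds. In the latter paper, as here, no finite procedure is optimal.

\section{The Model}

The action $a$ and the consequence $y$ take values in $\{0,1\}$. They are independent, with $p(a=1)=\alpha$ and $p(y=1)=\mu$, where $\alpha,\mu\in(0,1)$. A \textit{narrative} is a pair $(p,R)$. Here $p$ is a full-support distribution over binary variables $x_1=a,x_2,\ldots,x_n=y$ that has this marginal over $(a,y)$, and $R$ is a DAG on $\{1,\ldots,n\}$. The narrator chooses $n$, $R$ and $p(x_2,\ldots,x_{n-1}\mid a,y)$ freely. Writing $R(i)$ for the parents of node $i$, the induced belief is
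\[
p_R(x)=\prod_{i=1}^n p(x_i\mid x_{R(i)}).
\]

A DAG is \textit{perfect} if any two parents of a node are linked. We then call the narrative perfect too. A perfect narrative preserves the marginals of $a$ and $y$. Its forecasts $v_a=p_R(y=1\mid a)$ are therefore determined by the covariance $c$ of $a$ and $y$ under $p_R$:
\begin{equation}
v_1=\mu+\frac{c}{\alpha},\qquad v_0=\mu-\frac{c}{1-\alpha}. \label{v}
\end{equation}
Its predicted \textit{effect} is $e=v_1-v_0=c/(\alpha(1-\alpha))$. Denote
\[
A=\alpha(1-\mu),\quad B=(1-\alpha)\mu,\quad A'=\alpha\mu,\quad B'=(1-\alpha)(1-\mu).
\]
These numbers sum to one, and $AB=A'B'$. We call $c$ \textit{admissible} if $-\min\{A',B'\}<c<\min\{A,B\}$. This is equivalent to $v_0,v_1\in(0,1)$, so the covariance of every perfect narrative is admissible.\medskip

\noindent\textit{Misfit}

\begin{definition}
The misfit of a narrative is $m(p,R)=\sum_x p(x)\ln\big(p(x)/p_R(x)\big)$.
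\end{definition}

This is the expected log-likelihood that the narrative loses per observation, relative to the truth. We write $h$ for the binary entropy function, $\kl(q,q')$ for the divergence of a coin with bias $q$ from one with bias $q'$, and $I$ for mutual information. All logarithms are natural.\medskip

\noindent\textit{Chains}

\noindent A \textit{chain} is a random vector $(s_0,\ldots,s_k)$ with finitely many values, where $s_0=a$ and $s_k=y$. It need not be Markov or have full support. Its \textit{fitted law} is the Markov law with the same distributions of adjacent pairs. Forecasts, covariance and misfit are defined from the fitted law as above. By the chain rule, the misfit is
\begin{equation}
\sum_{j=0}^{k-1}I(s_j;s_{j+1},\ldots,s_k\mid s_{j+1})\ \ge\ \sum_{j=0}^{k-1}I(s_j;y\mid s_{j+1}), \label{forget}
\end{equation}
with equality if the chain is Markov conditional on $y$.

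For fixed ranges, misfit and forecasts are continuous in the distribution of the chain, including at the boundary of the simplex. Misfit is a linear combination of entropies. The fitted probability of a path is continuous where all its states have positive probability, and it is bounded by the probability of each of these states.

\begin{lemma}\label{chains}
(i) For every perfect narrative there is a chain with the same forecasts and weakly smaller misfit. Its components are subvectors of $x$ that depend only on $R$.

(ii) The forecasts and misfit of any chain are limits of those of perfect narratives in which $a$ is the only ancestral node and $y$ is the only terminal node.
\end{lemma}

\begin{proof}
(i) We use the following standard facts (Cowell et al. (1999), Chapters 4--6; see also Step 1 in the proof of ES's Proposition 2). The maximal cliques of a perfect DAG can be arranged in a junction tree, with empty intersections allowed. The distributions $p_R$ and $p$ agree on each clique. Under $p_R$, the variables on the two sides of an edge of the tree are independent given the intersection of the two cliques it joins.

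Take a path $C_1,\ldots,C_k$ in this tree with $1\in C_1$ and $n\in C_k$, and let $s_j=x_{C_j\cap C_{j+1}}$ for $0<j<k$. Under $p_R$, the vector $(s_0,\ldots,s_k)$ is Markov and its adjacent pairs have their true distributions. So its law under $p_R$ is the fitted law. Divergence cannot increase when we pass from $x$ to a function of $x$.

(ii) Encode each intermediate $s_j$ by a block of bits. Let the parents of each variable be the preceding block and the earlier bits of its own block. This DAG is perfect and induces the fitted law. To obtain full support, replace all intermediate bits by fair coins with a probability that tends to zero.
\end{proof}

\section{An Example: A Short Story and a Long One}

Let $\alpha=\mu=\frac12$. As in ES's foreign-policy example, $a=1$ means sanctions against a rival country and $y=1$ means that its regime falls.

The short story is ES's lever narrative $a\to x_2\to y$ with $x_2\approx\max\{a,y\}$. It forecasts $v_1\approx\frac23$ and $v_0\approx\frac13$. Its misfit is $I(a;y\mid x_2)\approx0.131$.

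The long story is a chain that follows a crisis month by month. The crisis starts in a month drawn uniformly from $\{1,\ldots,L\}$, independently of $(a,y)$. Until then, $s_j$ records the action. During the crisis, it records which side is ahead, and afterwards it records the winner. The chain runs for $2L$ months and ends with $y$.

The opposition starts ahead if and only if $a=1$. The eventual winner is determined by $y$. When the eventual loser is ahead, it loses the lead in the next month. When the eventual winner is ahead, it wins with probability $\frac45$ and otherwise loses the lead.

\begin{claim}
As $L\to\infty$, the long story's forecasts converge to $v_1=\frac23$ and $v_0=\frac13$. Its misfit converges to $2h(\frac58)-h(\frac12)-h(\frac34)\approx0.068$.
\end{claim}

\begin{proof}
Count expected transitions jointly with the event $y=1$. Each side starts ahead with weight $\frac14$. The opposition takes the lead with weight $\frac38$, loses it with weight $\frac18$ and wins with weight $\frac12$. The event $y=0$ is symmetric.

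In the pooled data, the leader wins or loses the lead with equal probabilities. A Markov model therefore gives the initial leader a winning probability of $\frac23$. Each side reaches the lead in two ways, each of weight $\frac12$. It is the eventual winner with probability $\frac12$ when it starts ahead, and with probability $\frac34$ when it takes the lead. Lemma \ref{walks} in the Appendix turns these counts into the stated limits.
\end{proof}

The long story makes the same promise with about half the misfit, although it answers for the joint distribution of many more variables. Its mistake is to ignore how the current leader came to be ahead. The next section implies that no perfect narrative with these forecasts has a misfit below $0.064$.

\section{Analysis}

\subsection{The Price of a False Effect}

For $0\le c<\min\{A,B\}$ and $0\le\theta<AB$, define
\[
T(c)=\int_0^c\frac{dt}{(A-t)(B-t)},\qquad
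G(\theta)=\int_0^\theta\frac{dt}{(A+t)(B+t)-\theta}.
\]
Both functions increase continuously and strictly from zero to infinity. Let
\begin{equation}
\Phi(c)=\int_0^{AB}\max\{T(c)-G(\theta),0\}\,d\theta. \label{Phi}
\end{equation}
For admissible $c<0$, define $\Phi(c)$ by the same formula with $(|c|,A',B')$ in place of $(c,A,B)$.

\begin{proposition}\label{main}
Fix $\alpha,\mu\in(0,1)$.

(i) Every perfect narrative with covariance $c$ has misfit at least $\Phi(c)$.

(ii) For every admissible $c$, there is a sequence of perfect narratives whose covariances converge to $c$ and whose misfits converge to $\Phi(c)$.
\end{proposition}

The proof is in the Appendix. It tracks two probabilities of success along a chain: the fitted one and the true one, each conditional on the current variable. This pair starts at $(v_a,\mu)$ and ends at $(y,y)$. At each link, the narrative learns the next variable and forgets the current one. By (\ref{forget}), it pays for all the information about $y$ that it forgets. We construct a convex function of the pair whose expectation cannot fall through learning, and falls through forgetting by exactly this payment. This yields the bound. The narratives that approach it resemble the long story of Section 3, with many gradations of being ahead.

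When $\alpha=\mu=\frac12$ and $e>0$, elementary integration gives
\[
\Phi=\ln\Big(1-\frac{s^2}{4}\Big)-\frac14\ln(1-s^2)-\frac{s^2e}{4(1-e)},
\]
where $s\in(0,1)$ solves
\[
\frac{\artanh s-2\artanh(s/2)}{s}=\frac{e}{1-e}.
\]
In this case $AB\cdot T(c)=e/(4(1-e))$ and $\int_0^{AB}G=\frac12\ln\frac{32}{27}<0.085$. Hence (\ref{Phi}) gives the estimate in the Introduction:
\[
\frac{e}{4(1-e)}-\frac12\ln\frac{32}{27}\ \le\ \Phi\ \le\ \frac{e}{4(1-e)}.
\]

\subsection{Long Narratives}

The limit in Proposition \ref{main}(ii) cannot be dispensed with.

\begin{proposition}\label{long}
Let $c\ne0$ be admissible. If a sequence of perfect narratives has covariances converging to $c$ and misfits converging to $\Phi(c)$, then its number of variables tends to infinity.
\end{proposition}

Thus, every perfect narrative with a false effect can be improved upon. There are perfect narratives whose forecasts are arbitrarily close to its own, and whose misfit is smaller by a fixed margin. A public that compares equally hopeful narratives by fit rewards elaborate ones.

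\subsection{Equilibrium with a Skeptical Public}

We now let $\alpha$ be determined in equilibrium, as in ES. A policy $d\in D=[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$, is a proposed frequency of $a=1$. A perfect narrative with effect $e$, coupled with the policy $d$, yields the anticipatory utility
\begin{equation}
\mu+(d-\alpha)e-C(d-d^*). \label{U}
\end{equation}
The ideal policy $d^*$ is interior. The cost $C$ is even, differentiable and strictly convex, with $C(0)=0$. We assume that $C'(\min\{d^*-\varepsilon,1-\varepsilon-d^*\})\ge1$. Since $|e|<1$, optimal policies are then interior.

Narrators may use any perfect narrative whose misfit is at most a given tolerance $\lambda>0$. We call an effect \textit{feasible} at $\alpha$ if it is a limit of effects of such narratives. On each side of zero, $\Phi$ increases strictly in $|c|$ from zero to infinity, and it is continuous in $(\alpha,c)$. By Proposition \ref{main}, the feasible effects therefore form an interval $[e^-(\alpha),e^+(\alpha)]$. Its endpoints solve $\Phi(\alpha(1-\alpha)e)=\lambda$, are continuous in $\alpha$, and satisfy $e^-<0<e^+$.

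\begin{definition}
An equilibrium consists of $\alpha$ and a distribution over pairs $(e,d)$. Every pair in the support maximizes (\ref{U}) over feasible effects and policies, and the mean of $d$ is $\alpha$.
\end{definition}

\begin{proposition}\label{eq}
Under these assumptions, for every $\lambda>0$ there is a unique equilibrium. It involves exactly two policies, $d_l<d^*<d_r$. Moreover, $\alpha-d^*$ has the sign of $(2d^*-1)(2\mu-1)$, and $\alpha-\frac12$ has the sign of $d^*-\frac12$.
\end{proposition}

\begin{proof}
Define $U_\pm(\alpha)=\max_{d\in D}[(d-\alpha)e^\pm(\alpha)-C(d-d^*)]$. The maximizers $d_r$ (for $+$) and $d_l$ (for $-$) are unique, and $d_l<d^*<d_r$.

We always have $\max\{U_+,U_-\}>0$. To see this, take $d=d^*$ if $\alpha\ne d^*$, and use $C'(0)=0$ otherwise. So every optimal pair is either $(e^+,d_r)$ with $d_r>\alpha$, or $(e^-,d_l)$ with $d_l<\alpha$. It follows that $\alpha$ is part of an equilibrium if and only if $U_+(\alpha)=U_-(\alpha)$, and that $\alpha$ then determines the two weights. The difference $U_+-U_-$ is continuous, positive at $\varepsilon$ and negative at $1-\varepsilon$. Hence an equilibrium exists.

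For uniqueness, we first show that the highest feasible forecast $v^+(\alpha)=\mu+(1-\alpha)e^+(\alpha)$ is weakly decreasing. Take a chain at $\alpha$, and let $\alpha'<\alpha$. Prefix the chain with a new action $a'=a\xi$, where $\xi$ is an independent coin with bias $\alpha'/\alpha$. The misfit and the forecast after action $1$ are unchanged. Lemma \ref{chains} and Proposition \ref{main} give $v^+(\alpha')\ge v^+(\alpha)$. Consequently,
\[
(d-\alpha)e^+(\alpha)=\frac{d-\alpha}{1-\alpha}\,\big(v^+(\alpha)-\mu\big)
\]
is strictly decreasing in $\alpha$ for $\alpha<d$. If $\alpha'<\alpha$ were both equilibrium frequencies, we would have $U_+(\alpha')>U_+(\alpha)$ and, symmetrically, $U_-(\alpha')<U_-(\alpha)$. This is a contradiction. So $U_+-U_-$ has a single zero, and it is positive to the left of that zero and negative to the right.

It remains to locate the zero. Holding $AB$ fixed, an increase in $A+B$ strictly raises $T$ and strictly lowers $G$ at positive arguments. It therefore raises (\ref{Phi}). Since $A'B'=AB$ and
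\[
(A'+B')-(A+B)=(2\alpha-1)(2\mu-1),
\]
the difference $e^+(\alpha)-|e^-(\alpha)|$ has the sign of $(2\alpha-1)(2\mu-1)$. Because policies are interior, $U_\pm=(d^*-\alpha)e^\pm+C^*(|e^\pm|)$, where the convex conjugate $C^*$ is strictly increasing on $[0,1]$. Thus $U_+-U_-$ has the sign of $(2d^*-1)(2\mu-1)$ at $\alpha=d^*$, and the sign of $d^*-\frac12$ at $\alpha=\frac12$.
\end{proof}

It is cheaper to claim that the more common action produces the more common outcome than to claim the opposite. When success is common, this favors narratives that credit the usual policy. When failure is common, it favors narratives that blame that policy. The centrist bias that ES describe therefore holds here in bad times and is reversed in good times.\footnote{Proposition 4 in the 2018 version of ES asserts a centrist bias for three-node narratives without restricting $\mu$. It relies on the lever $\max\{a,y\}$. The lever $\min\{a,y\}$ has effect $\mu(1-\mu)/(1-\alpha\mu)$, which is larger when $\alpha+\mu>1$. So the difference between the two results should not be attributed only to length or skepticism.}

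\section{Imperfect Narratives}

For admissible $c$, define $v_0,v_1$ by (\ref{v}), and let
\[
\Phi_0(c)=(1-\alpha)\kl(\mu,v_0)+\alpha\kl(\mu,v_1).
\]
This is the misfit that can be seen in the joint distribution of $a$ and $y$ alone. Extending ES's terminology, an \textit{opportunity narrative} is one in which every other variable is a parent of $y$ and there are no further links.

\begin{proposition}\label{imperfect}
Any narrative that preserves the marginals of $a$ and $y$ and has covariance $c$ has misfit at least $\Phi_0(c)$. For every admissible $c$, there are opportunity narratives whose forecasts converge to (\ref{v}) and whose misfits converge to $\Phi_0(c)$.
\end{proposition}

\begin{proof}
The bound is the data-processing inequality. For the second statement, it suffices by continuity to treat forecasts $v_0,v_1\in(0,1)$ that are multiples of $2^{-k}$ for some $k$.

The auxiliary variables are the bits of two $k$-bit integers $b$ and $b'$. Let $\xi=2^{-k}\big((b+b')\bmod 2^k\big)$. Given $(a,y)$, draw $b$ uniformly. Independently, draw $\xi$ uniformly from its possible values in $[0,v_a)$ if $y=1$, and in $[v_a,1)$ if $y=0$. Then $b'$ is uniform too.

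The opportunity narrative treats all the bits as fair coins, independent of each other and of $a$. It sets $y=1$ if and only if $\xi<v_a$. Hence it forecasts $v_a$, and it gets the distribution of $(b,b')$ given $(a,y)$ exactly right. Its misfit is therefore $(1-\alpha)\kl(\mu,v_0)+\alpha\kl(\mu,v_1)$. Every value of $(a,b,b')$ has positive probability, so forecasts and misfit are continuous under a small perturbation that restores full support.
\end{proof}

We can now compare the two prices. As $c\to0$, both $\Phi$ and $\Phi_0$ are asymptotic to $c^2/(2AB)$. Perfection thus adds little to the price of a modest promise. As $c$ rises to $\min\{A,B\}$, formula (\ref{Phi}) gives $\Phi/T\to AB$, and therefore
\[
\frac{\Phi(c)}{\Phi_0(c)}\ \longrightarrow\ \frac{\max\{A,B\}}{|\alpha-\mu|}.
\]
This limit always exceeds one, and it is infinite when $\alpha=\mu$.

\section{Conclusion}

We found the least fit that a perfect narrative must sacrifice to predict a given false effect between independent binary variables. Adding variables lowers this price, but only to $\Phi$. For bold promises, $\Phi$ exceeds the price that imperfect narratives pay. The structure that makes a narrative reliable about the status quo forces it to be wrong about other things.

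We have not determined how fast the price for perfect narratives with $n$ variables converges to $\Phi$. In addition, our measure of fit refers to the population distribution. With a finite sample, the misfit of a large narrative may be harder to detect than an equal misfit of a small one. The trade-off between hope and detectability remains open.

\section*{Appendix: Proofs}

We first show how to build chains from random walks. Consider a finite set of \textit{nodes}, two \textit{entrances} indexed by $a$, and two \textit{exits} indexed by $y$. A \textit{flow} is a pair $F_0,F_1$ of nonnegative weights on arcs, such that for each $y$:
\begin{itemize}
\item entrance $a$ sends weight $p(a)p(y)$ to a node that depends only on $a$;
\item $F_y$ is conserved at every node, and it leaves only through exit $y$;
\item exit $y$ can be reached from every node along arcs with $F_y>0$.
\end{itemize}
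Let $F=F_0+F_1$. The \textit{pooled walk} moves with probabilities proportional to $F$. Let $\phi(s,s')$ be the share of $F_1$ in the weight of the arc $(s,s')$, and let $\phi(s')$ be its share in the total inflow to $s'$. Define
\[
\Gamma(F)=\sum_{\text{nodes }s'}\ \sum_s F(s,s')\,\kl\big(\phi(s,s'),\phi(s')\big),
\]
where $s$ ranges over nodes and entrances. As a function of arbitrary nonnegative weights, $\Gamma$ is continuous, homogeneous of degree one, and at most $\ln2$ times the total inflow to nodes.

\begin{lemma}\label{walks}
For every flow there are chains whose misfits converge to $\Gamma(F)$, and whose forecast after each $a$ converges to the probability that the pooled walk leads from entrance $a$ to exit $1$.
\end{lemma}

\begin{proof}
Given $(a,y)$, run the walk that starts at entrance $a$ and moves with probabilities proportional to $F_y$. Its duration has a geometric tail. Its expected numbers of visits to the nodes, counted jointly with $y$, solve the same nonsingular linear system as the inflows of $F_y$. Hence the expected number of crossings of each arc, counted jointly with $y$, is given by $F_y$.

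Draw an independent time $J$ uniformly from $\{1,\ldots,L\}$. Let $s_j$ stay at the entrance for $j<J$, then follow the walk, and then stay at the exit. Stop at $j=2L$ and set $s_{2L+1}=y$. This chain is Markov conditional on $y$, so (\ref{forget}) holds with equality.

Let $f_j$ be the joint distribution of $(s_j,s_{j+1},y)$. If $s_{j+1}$ is an entrance, it determines $s_j$. If it is an exit, it determines $y$. Thus $I(s_j;y\mid s_{j+1})=\Gamma(f_j)$. For $j<L$, the weights $Lf_j$ on the arcs count the crossings during the first $j+1$ moves of the walk. They do not depend on $L$, and they converge to $(F_0,F_1)$ as $j\to\infty$. Therefore $\sum_{j<L}\Gamma(f_j)\to\Gamma(F)$. The expected time spent at nodes after time $L$ is $O(1/L)$, so the remaining terms vanish.

Under the fitted law, the entrance is also left at a uniformly distributed time. The fitted transitions from nodes at times $j<L$ converge, as $j\to\infty$, to those of the pooled walk. For any fixed $t$, the first $t$ moves after entry therefore converge in law to those of the pooled walk. That walk exits almost surely, and exit $y$ leads to the consequence $y$. This gives the forecasts.
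\end{proof}

\noindent\textbf{Proof of Proposition \ref{main}}

\noindent The case $c=0$ is trivial, and $c<0$ reduces to $c>0$ by relabeling the actions. Fix an admissible $c>0$, so that $0<v_0<\mu<v_1<1$. By Lemma \ref{chains}, it suffices to work with chains.

Define $u(z)=\E(z-y)^+-\E(z-v_a)^+$ on $[0,1]$. This continuous function equals $(1-\mu)z$ on $[0,v_0]$ and $\mu(1-z)$ on $[v_1,1]$. In between, it is linear with slope $A-B$. Since $u(v_0)=\mu(1-\mu)(1-c/B)$ and $u(v_1)=\mu(1-\mu)(1-c/A)$, integration gives
\begin{equation}
\int_{v_0}^{v_1}\frac{dz}{u(z)}=T(c). \label{time}
\end{equation}
Let $\ell(\pi)=A\pi+B(1-\pi)$. For a smooth curve $\pi:[v_0,v_1]\to(0,1)$, define
\[
K(\pi)=(1-\alpha)\kl(\mu,\pi(v_0))+\alpha\kl(\mu,\pi(v_1))+\int_{v_0}^{v_1}\frac{(\ell(\pi)-u\pi')^2}{4u\,\pi(1-\pi)}\,dz.
\]
Step 1 shows that every $K(\pi)$ can be approached by chains. Step 2 constructs a particular curve, and Step 3 shows that it has $K(\pi)=\Phi(c)$. Steps 4 and 5 show that no chain does better than this curve.\medskip

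\noindent\textit{Step 1: Approaching $K(\pi)$}

\noindent Take equally spaced nodes $v_0=z_0<\cdots<z_N=v_1$, with spacing $\delta$. Place the exits at $0$ and $1$. Entrance $a$ leads to $v_a$. Send weight $1-\mu$ from $v_0$ to exit $0$, all of it in $F_0$. Send weight $\mu$ from $v_1$ to exit $1$, all of it in $F_1$. Between adjacent nodes, set
\begin{align*}
F(z_i,z_{i+1})&=\frac{u(z_i)}{\delta}, & \phi(z_i,z_{i+1})&=\pi+\frac{\delta\,\ell(\pi)}{2u},\\
F(z_{i+1},z_i)&=\frac{u(z_{i+1})}{\delta}, & \phi(z_{i+1},z_i)&=\pi-\frac{\delta\,\ell(\pi)}{2u}.
\end{align*}
In the shares, $\pi$ and $u$ are evaluated at the midpoint of $[z_i,z_{i+1}]$. The shares lie in $(0,1)$ when $\delta$ is small.

Between adjacent nodes, the net rightward weight is $B-A$. Its $F_1$ part is $(B-A)\pi+\ell(\pi)=B$, so its $F_0$ part is $-A$. Together with the entrance and exit weights, this gives conservation of both parts at every node. The pooled walk is a martingale, because at each node $z$, weight times distance equals $u(z)$ in both directions. So it leads from $v_a$ to exit $1$ with probability $v_a$.

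An interior node has two inflows, each of weight $u/\delta+O(1)$. Their shares are $\pi+O(\delta)$ and differ by $\delta(\ell(\pi)/u-\pi')+O(\delta^2)$. By the second-order expansion of $\kl$, the node's contribution to $\Gamma$ is
\[
\delta\,\frac{(\ell(\pi)-u\pi')^2}{4u\,\pi(1-\pi)}+O(\delta^2),
\]
uniformly over nodes. The node $v_a$ has one inflow of weight $p(a)$ and share $\mu$. Its other inflow has weight of order $1/\delta$ and share $\pi(v_a)+O(\delta)$. Its contribution is $p(a)\kl(\mu,\pi(v_a))+O(\delta)$. Thus $\Gamma(F)\to K(\pi)$ as $\delta\to0$. By Lemma \ref{walks}, there are chains whose covariances converge to $c$ and whose misfits converge to $K(\pi)$.\medskip

\noindent\textit{Step 2: The optimal curve}

\noindent Let $0\le\theta<AB$. For $\pi\in(0,1)$, we have $\ell(\pi)^2\ge4AB\pi(1-\pi)>4\theta\pi(1-\pi)$. So there are unique numbers $\kappa>\nu\ge0$, smooth in $(\pi,\theta)$, such that
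\begin{equation}
\kappa+\nu=\ell(\pi),\qquad \kappa\nu=\theta\pi(1-\pi). \label{roots}
\end{equation}
Define
\[
\pi_0=1-\frac{(1-\mu)B'}{B'-\theta},\qquad \pi_1=\frac{\mu A'}{A'-\theta}.
\]
Since $\theta<A'B'$, we have $0<\pi_0\le\mu\le\pi_1<1$. The middle inequalities are strict when $\theta>0$. At these two points,
\begin{equation}
\begin{aligned}
\kappa&=(1-\mu)\pi_0, & \nu&=(1-\alpha)(\mu-\pi_0) &&\text{at }\pi=\pi_0,\\
\kappa&=\mu(1-\pi_1), & \nu&=\alpha(\pi_1-\mu) &&\text{at }\pi=\pi_1.
\end{aligned}\label{ends}
\end{equation}
Indeed, substitution shows that these pairs satisfy (\ref{roots}). They are correctly ordered at $\theta=0$, and hence for all $\theta$, because the two roots never coincide.

Now let $\theta>0$, and let $\pi$ move from $\pi_0$ to $\pi_1$ according to $\dot\pi=\kappa-\nu$. Differentiating (\ref{roots}) gives
\begin{equation}
\dot\kappa=(A-B)\kappa-\theta(1-2\pi),\qquad \dot\nu=-(A-B)\nu+\theta(1-2\pi). \label{dots}
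\end{equation}
We claim that the duration of this motion is
\begin{equation}
\int_{\pi_0}^{\pi_1}\frac{d\pi}{\kappa-\nu}=G(\theta). \label{duration}
\end{equation}
Put $r=B+\kappa/\pi$. By (\ref{roots}) and (\ref{dots}),
\[
\dot r=\theta-(r-A)(r-B)=-(r-r_+)(r-r_-),
\]
where $r_+>r_->0$ have sum $A+B$ and product $AB-\theta$. By (\ref{ends}), $r$ starts at $1-A'$ and ends at $1-A'-\theta/A'$. Thus $r-r_\pm$ starts at $B'+r_\mp$ and ends at $r_\mp(A'+r_\pm)/A'$.

The logarithm of $(r-r_+)/(r-r_-)$ falls at the constant rate $r_+-r_-$. Also, $(A'+r_\pm)(B'+r_\pm)=r_\pm+\theta$. The duration is therefore
\[
\frac{1}{r_+-r_-}\ln\frac{r_+(r_-+\theta)}{r_-(r_++\theta)}=\int_0^\theta\frac{dt}{(r_++t)(r_-+t)}=G(\theta),
\]
as claimed.

Choose $\theta$ such that $G(\theta)=T(c)$. By (\ref{time}) and (\ref{duration}), the solution of
\[
u\pi'=\kappa-\nu,\qquad \pi(v_0)=\pi_0,
\]
satisfies $\pi(v_1)=\pi_1$. This is our curve. Along it, a dot stands for $u\,d/dz$, and $\ell(\pi)-u\pi'=2\nu$.\medskip

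\noindent\textit{Step 3: Evaluating $K(\pi)$}

\noindent By (\ref{roots}), $\nu^2=\theta\pi(1-\pi)-\nu u\pi'$. Hence $K(\pi)=\theta T(c)-\Lambda(\theta)$, where
\[
\Lambda(\theta)=\int_{\pi_0}^{\pi_1}\frac{\nu\,d\pi}{\pi(1-\pi)}-(1-\alpha)\kl(\mu,\pi_0)-\alpha\kl(\mu,\pi_1).
\]
Regard $\Lambda$ as a function on $[0,AB)$ and differentiate. Since $\partial\kl(\mu,\pi)/\partial\pi=(\pi-\mu)/(\pi(1-\pi))$, the terms that come from the movement of $\pi_0$ and $\pi_1$ cancel by (\ref{ends}). Furthermore, $\partial\nu/\partial\theta=\pi(1-\pi)/(\kappa-\nu)$. So $\Lambda'=G$ by (\ref{duration}). As $\Lambda(0)=0$,
\[
K(\pi)=\int_0^\theta\big(T(c)-G(t)\big)\,dt=\Phi(c).
\]
Together with Step 1, this proves part (ii).\medskip

\noindent\textit{Step 4: Extending the curve}

\noindent Extend $\pi$ linearly to $[0,v_0]$ and $[v_1,1]$, with $\pi(0)=0$ and $\pi(1)=1$. Set $\kappa=(1-\mu)\pi$ on the first interval and $\kappa=\mu(1-\pi)$ on the second. By (\ref{ends}), $\kappa$ is continuous on $[0,1]$. On each of the three intervals,
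\begin{equation}
2\kappa=\big(u(\pi-\mu)\big)'+\mu(1-\mu). \label{kappa}
\end{equation}
On the outer intervals this is direct differentiation. On the middle one, the right-hand side is $u\pi'+\ell(\pi)$.

Define $\rho=u\pi(1-\pi)/\kappa$. On the three intervals, from left to right, $\rho$ equals $z(1-\pi)$, $u\nu/\theta$ and $(1-z)\pi$. It is continuous on $[0,1]$ and positive on $(0,1)$. Using (\ref{dots}) on the middle interval, we find that everywhere
\begin{equation}
\rho'=1-2\pi. \label{rho}
\end{equation}

We next compute the integral of $\kappa/\rho=\kappa^2/(u\pi(1-\pi))$. The outer intervals contribute $-(1-\mu)\ln(1-\pi_0)$ and $-\mu\ln\pi_1$. On the middle interval, $\kappa^2=\nu^2+\ell(\pi)u\pi'$. The first term gives the integral in $K(\pi)$, and the second gives
\[
A\ln\frac{1-\pi_0}{1-\pi_1}+B\ln\frac{\pi_1}{\pi_0}.
\]
All the logarithmic terms add up to $h(\mu)+(1-\alpha)\kl(\mu,\pi_0)+\alpha\kl(\mu,\pi_1)$. By Step 3,
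\begin{equation}
\int_0^1\frac{\kappa}{\rho}\,dz=h(\mu)+\Phi(c). \label{total}
\end{equation}

\noindent\textit{Step 5: The lower bound}

\noindent Fix $\eta\in(0,1]$ and let $\rho_\eta=\rho+\eta$. Choose $g_0$ on $[0,1]$ with $g_0''=\pi^2/\rho_\eta^2$, and set $g_1(z)=g_0(z)-\int_0^z1/\rho_\eta$. By (\ref{rho}), $g_1''=(1-\pi)^2/\rho_\eta^2$. Define
\[
W(z,q)=q\,g_1(z)+(1-q)\,g_0(z)-h(q).
\]
This function is continuous on $[0,1]^2$. In the interior,
\[
W_{qq}=\frac1{q(1-q)},\qquad W_{zq}=-\frac1{\rho_\eta},\qquad W_{zz}=\frac{q(1-q)+(q-\pi(z))^2}{\rho_\eta^2}.
\]
The determinant of the Hessian is
\begin{equation}
\frac{(q-\pi(z))^2}{q(1-q)\rho_\eta(z)^2}\ \ge\ 0. \label{det}
\end{equation}
So $W$ is convex.

Take any chain with covariance $c$, and let $m$ be its misfit. Let $Z_j$ be the fitted probability of $y=1$ given $s_j$. Let $Q_j$ and $\tilde Q_j$ be the true probabilities of $y=1$ given $s_j$ and given $(s_j,s_{j+1})$, respectively. All expectations are taken under the true distribution. Because the fitted law has the true one-step transitions,
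\[
(Z_j,Q_j)=\E\big[(Z_{j+1},\tilde Q_j)\mid s_j\big].
\]
Therefore,
\begin{equation}
\E W(Z_j,Q_j)\le\E W(Z_{j+1},\tilde Q_j)=\E W(Z_{j+1},Q_{j+1})+I(s_j;y\mid s_{j+1}). \label{jensen}
\end{equation}
The inequality is Jensen's. The equality holds because $W(z,q)+h(q)$ is affine in $q$ and $\E[\tilde Q_j\mid s_{j+1}]=Q_{j+1}$. Now $(Z_0,Q_0)=(v_a,\mu)$, by the independence of $a$ and $y$, and $(Z_k,Q_k)=(y,y)$. Summing (\ref{jensen}) and using (\ref{forget}),
\[
m\ \ge\ \E W(v_a,\mu)-\E W(y,y).
\]

Let $g=\mu g_1+(1-\mu)g_0$, so that $W(z,\mu)=g(z)-h(\mu)$. Since $\E v_a=\E y$, the definition of $u$ gives $\E g(y)-\E g(v_a)=\int_0^1ug''$. Expanding the expectations gives $\E g(y)-\E W(y,y)=\mu(1-\mu)\int_0^11/\rho_\eta$. Hence
\[
m+h(\mu)\ \ge\ \int_0^1\left[\frac{\mu(1-\mu)}{\rho_\eta}-u\,\frac{\mu(1-\mu)+(\pi-\mu)^2}{\rho_\eta^2}\right]dz.
\]
Substitute for $\mu(1-\mu)$ in the first term from (\ref{kappa}). Then integrate by parts, using (\ref{rho}) and $u(0)=u(1)=0$. Since
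\[
\mu(1-\mu)+(\pi-\mu)^2+(\pi-\mu)(1-2\pi)=\pi(1-\pi),
\]
and $u\pi(1-\pi)=\kappa\rho\le\kappa\rho_\eta$, we obtain
\[
m+h(\mu)\ \ge\ \int_0^1\left[\frac{2\kappa}{\rho_\eta}-\frac{u\pi(1-\pi)}{\rho_\eta^2}\right]dz\ \ge\ \int_0^1\frac{\kappa}{\rho_\eta}\,dz.
\]
Let $\eta\to0$. Monotone convergence and (\ref{total}) give $m\ge\Phi(c)$. This proves part (i). $\blacksquare$\bigskip

\noindent\textbf{Proof of Proposition \ref{long}}

\noindent We may assume $c>0$. If the statement fails, some subsequence uses a single DAG. By Lemma \ref{chains}(i), the associated chains have a fixed length and fixed ranges. By compactness and continuity, there is then a chain with covariance $c$ and misfit $m\le\Phi(c)$.

Apply Step 5 to this chain. Let $j$ be the first index for which $(Z_{j+1},\tilde Q_j)\ne(v_a,\mu)$ with positive probability. Such an index exists, because $Z_k\in\{0,1\}$. By minimality, $(Z_j,Q_j)=(v_a,\mu)$ almost surely.

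Recall that $\pi(v_a)\ne\mu$ and $\rho(v_a)>0$ for both actions. By (\ref{det}), the Hessian of $W$ is positive definite on fixed neighborhoods of the two points $(v_a,\mu)$, uniformly in $\eta\in(0,1]$. Since $W$ is also convex on the whole square, the inequality in (\ref{jensen}) at this $j$ has slack at least $\gamma$, for some $\gamma>0$ that does not depend on $\eta$. Carrying this slack through Step 5 gives $m\ge\Phi(c)+\gamma$, a contradiction. $\blacksquare$

\end{document}
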